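# A Short Proof of the Per-Iteration Complexity of Homogeneous Self-Dual Algorithms for Stochastic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Ariyawansa and Zhu [7] considered two-stage stochastic semidefinite programs with $K$ scenarios in which each block has a matrix variable of order $n_0$ and $m_0$ constraints. For linearly independent constraint matrices in each diagonal block, they showed that an iteration of the homogeneous self-dual algorithm with the HKM, KSH or NT direction takes $O(K(m_0^3+m_0^2n_0^4)+n_0^6)$ arithmetic operations. In this paper we give a short, self-contained proof of their theorem. In suitable coordinates, their method is Gaussian elimination on the sum of a diagonal matrix and a skew-symmetric matrix. One identity then validates all the pivots, and the sparsity pattern gives the cost. Under the same hypotheses, and with the usual cubic charge for a spectral decomposition, the argument yields the sharper bound $O(Km_0n_0^4+n_0^6)$.

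**Keywords:** Stochastic semidefinite programming, homogeneous self-dual algorithms, Gaussian elimination, computational complexity.

## 1 Introduction

Stochastic semidefinite programs (SSDPs) [3] model two-stage decisions over the semidefinite cone when the second-stage data are random. With $K$ scenarios, an SSDP is a semidefinite program whose blocks interact only through the first-stage variable. It can be solved by the homogeneous algorithm of Potra and Sheng [10], and the question is how cheaply the Newton equations of that algorithm can be solved.

Berkelaar, Dert, Oldenkamp and Zhang [4] decomposed the homogeneous Newton equations of stochastic linear programs by scenario. Jin, Ariyawansa and Zhu [7] did so for SSDPs and bounded the work per iteration by a linear function of $K$. Their derivation has been adapted to second-order cones [1] and to symmetric cones [2]. General results on tree-structured systems, such as [13, Lemma 4], charge each block the cube of its size. Applied directly here they give $O(Kn_0^6)$, which is weaker than the bound of [7] when $m_0$ is small relative to $n_0$.

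The proof in [7] has three parts. It derives operator formulas for all the intermediate quantities of the elimination. It shows, one operator at a time and with the help of a quoted lemma, that the inverses in these formulas exist. It then estimates the cost of six groups of formulas.

We keep the method and the hypotheses of [7], but need none of these formulas and no quoted lemma. After a change of coordinates, the Newton equations have the same form as those of a linear program. Skew-symmetry then shows in a few lines that no pivot vanishes, and the cost is read from a table with three rows. The argument also justifies the final division in the formula for $\Delta\tau$, which [7] does not discuss, and it removes a factor $m_0$ from the term $Km_0^2n_0^4$.

The ingredients are known, and our contribution is their combination.

- The change of coordinates uses the commuting scalings of Monteiro and Zhang [8]; see [11] for the NT case.
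- Skew-symmetry is the basis of the homogeneous model [12]. Our pivot argument is a variant of the standard one for unsymmetric positive definite matrices [6].
- Counting operations from the pattern of an elimination goes back to Parter [9]. Sparse factorization of the augmented system of a stochastic linear program was studied by Czyzyk, Fourer and Mehrotra [5].

We fix notation in §2 and state the algorithm in §3. The computation of the search direction is described in §4. In §5 we validate it and prove the complexity bound, and §6 contains concluding remarks.

## 2 Preliminaries

### 2.1 Notation and terminology

Let $\mathbb{R}^{n\vee n}$ be the space of real symmetric matrices of order $n$, with inner product $U\bullet V:=\operatorname{trace}(UV)$. The map $\operatorname{svec}$ lists the lower triangle of such a matrix, with the off-diagonal entries multiplied by $\sqrt2$. Thus $U\bullet V=\operatorname{svec}(U)^{\mathsf T}\operatorname{svec}(V)$. Symmetric matrices $A^{(1)},\dots,A^{(m)}$ define an operator $\mathcal AU:=(A^{(i)}\bullet U)_{i=1}^m$, with adjoint $\mathcal A^*y=\sum_i y_iA^{(i)}$.

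As is customary, a spectral decomposition in $\mathbb{R}^{n\vee n}$, and hence a matrix square root, is charged $O(n^3)$ operations. Such a convention is implicit in [7], since square roots enter the definition of the search directions.

### 2.2 Symmetrization

For an invertible matrix $P$, let
$$H_P(U):=\tfrac12\left(PUP^{-1}+(PUP^{-1})^{\mathsf T}\right).$$
Given $X,S\succ0$, the three choices of $P$ treated in [7] are as follows.

1. The HKM direction has $P=S^{1/2}$. Then $P^{-\mathsf T}SP^{-1}=I$.
2. The KSH direction has $P=X^{-1/2}$. Then $PXP^{\mathsf T}=I$.
3. The NT direction has $P=H^{-1/2}$, where $H=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. Since $HSH=X$, we have $PXP^{\mathsf T}=P^{-\mathsf T}SP^{-1}$.

In each case, one spectral decomposition diagonalizes both $PXP^{\mathsf T}$ and $P^{-\mathsf T}SP^{-1}$.

## 3 The Homogeneous Self-Dual Algorithm for SSDPs

With the probabilities absorbed into the costs, an SSDP with $K\ge1$ scenarios is
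$$
\begin{array}{ll}
\text{minimize} & \sum_{k=0}^K C_k\bullet X_k\\
\text{subject to} & \mathcal W_0X_0=h_0,\\
& \mathcal B_kX_0+\mathcal W_kX_k=h_k,\quad k=1,\dots,K,\\
& X_0,\dots,X_K\succeq0.
\end{array}\tag{1}
$$
As in the theorem of [7], the two stages have equal dimensions: $X_k\in\mathbb{R}^{n_0\vee n_0}$ and $h_k\in\mathbb{R}^{m_0}$ for all $k$, with $m_0\geq1$. The operators $\mathcal W_k$ and $\mathcal B_k$ are defined by matrices $W_k^{(i)}$ and $B_k^{(i)}$, $i=1,\dots,m_0$. We put $\bar n:=n_0(n_0+1)/2$.

An iterate consists of $X_k,S_k\succ0$ and $y_k\in\mathbb{R}^{m_0}$ for $k=0,\dots,K$, together with $\tau,\kappa>0$. Let $P_k$ be chosen for $(X_k,S_k)$ as in §2.2. For parameters $\eta$ and $\gamma$, the search direction is the solution of
$$
\begin{aligned}
-\mathcal W_k^*\Delta y_k+\Delta\tau C_k-\Delta S_k&=\eta R_{d_k}, && k\ge1,\\
\mathcal W_k\Delta X_k+\mathcal B_k\Delta X_0-h_k\Delta\tau&=\eta r_{p_k}, && k\ge1,\\
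-\mathcal W_0^*\Delta y_0-\textstyle\sum_{k=1}^K\mathcal B_k^*\Delta y_k+\Delta\tau C_0-\Delta S_0&=\eta R_{d_0},\\
\mathcal W_0\Delta X_0-h_0\Delta\tau&=\eta r_{p_0},\\
\textstyle\sum_{k=0}^K(h_k^{\mathsf T}\Delta y_k-C_k\bullet\Delta X_k)-\Delta\kappa&=\eta r_g,
\end{aligned}\tag{2}
$$
together with
$$H_{P_k}(\Delta X_kS_k+X_k\Delta S_k)=\gamma\mu I-H_{P_k}(X_kS_k),\qquad k\ge0,\tag{3}$$
$$\kappa\Delta\tau+\tau\Delta\kappa=\gamma\mu-\tau\kappa.\tag{4}$$
Here $\mu:=(\sum_{k=0}^KX_k\bullet S_k+\tau\kappa)/((K+1)n_0+1)$. The residuals $R_{d_k},r_{p_k},r_g$ are the negatives of the left-hand sides of (2), with the iterate in place of the direction. Equations (2)–(4) are system (15) of [7].

**Algorithm 1** ([7, 10]). Start from $X_k=S_k=I$, $y_k=0$ and $\tau=\kappa=1$. Repeat the following steps until a stopping criterion is met.

1. Choose $\eta$ and $\gamma$, and solve (2)–(4).
2. Find a step length $\theta>0$ that keeps every $X_k$ and $S_k$ positive definite and $\tau,\kappa$ positive.
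3. Add $\theta$ times the direction to the iterate.

As in [7], the stopping criterion and the rules for choosing the parameters are left open and are not charged. We do count the work of finding the residuals and all admissible step lengths.

## 4 Computing Search Directions

We first put (3) in diagonal form.

**Lemma 1.** *For each $k$, one can compute in $O(n_0^3)$ operations an invertible matrix $T_k$, a diagonal matrix $D_k\succ0$ of order $\bar n$, and a vector $g_k$, such that (3) is equivalent to*
$$s_k=g_k-D_kx_k,\tag{5}$$
*where $x_k:=\operatorname{svec}(T_k\Delta X_kT_k^{\mathsf T})$ and $s_k:=\operatorname{svec}(T_k^{-\mathsf T}\Delta S_kT_k^{-1})$.*

*Proof.* Drop the index $k$. By §2.2, we can compute an orthogonal $Q$ such that $T:=QP$ satisfies
$$TXT^{\mathsf T}=\operatorname{diag}(\xi_i),\qquad T^{-\mathsf T}ST^{-1}=\operatorname{diag}(\sigma_i),$$
where $\xi_i,\sigma_i>0$. Since $H_T(\cdot)=QH_P(\cdot)Q^{\mathsf T}$, we may replace $P$ by $T$ in (3). With $U:=T\Delta XT^{\mathsf T}$ and $V:=T^{-\mathsf T}\Delta ST^{-1}$, the $(i,j)$ entry of (3) then reads
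$$(\sigma_i+\sigma_j)U_{ij}+(\xi_i+\xi_j)V_{ij}=2(\gamma\mu-\xi_i\sigma_i)\delta_{ij}.$$
Division by $\xi_i+\xi_j$ gives (5). □

Next we express the data in these coordinates. Let $[A]_k:=\operatorname{svec}(T_k^{-\mathsf T}AT_k^{-1})$, so that $A\bullet\Delta X_k=[A]_k^{\mathsf T}x_k$. Put $c_k:=[C_k]_k$, and let $\hat W_k$ and $\hat B_k$ be the $m_0\times\bar n$ matrices with rows $[W_k^{(i)}]_k^{\mathsf T}$ and $[B_k^{(i)}]_0^{\mathsf T}$, respectively. Apply $[\,\cdot\,]_k$ to the equation of (2) containing $\Delta S_k$, and substitute for $s_k$ and $\Delta\kappa$ from (5) and (4). The result is
$$
\begin{aligned}
D_kx_k-\hat W_k^{\mathsf T}\Delta y_k+c_k\Delta\tau&=\eta[R_{d_k}]_k+g_k, && k\ge1,\\
\hat W_kx_k+\hat B_kx_0-h_k\Delta\tau&=\eta r_{p_k}, && k\ge1,\\
D_0x_0-\hat W_0^{\mathsf T}\Delta y_0-\textstyle\sum_{k=1}^K\hat B_k^{\mathsf T}\Delta y_k+c_0\Delta\tau&=\eta[R_{d_0}]_0+g_0,\\
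\hat W_0x_0-h_0\Delta\tau&=\eta r_{p_0},\\
(\kappa/\tau)\Delta\tau+\textstyle\sum_{k=0}^K(h_k^{\mathsf T}\Delta y_k-c_k^{\mathsf T}x_k)&=\eta r_g+\gamma\mu/\tau-\kappa.
\end{aligned}\tag{6}
$$
Pair the five lines of (6) with $x_k,\Delta y_k,x_0,\Delta y_0,\Delta\tau$, respectively. Order both the unknowns and their equations as in
$$z:=(x_1,\Delta y_1,\dots,x_K,\Delta y_K,x_0,\Delta y_0,\Delta\tau),$$
and call the resulting coefficient matrix $G$.

*The method is to solve (6) by Gaussian elimination in this order, without interchanges, and then to recover $\Delta X_k$, $\Delta S_k$ and $\Delta\kappa$ from (5) and (4).*

This is the elimination of [7, §4], written in the coordinates of Lemma 1: the same blocks of unknowns are removed by the same equations. There, $\Delta S_0$ and $\Delta\kappa$ are substituted just before $\Delta X_0$ and $\Delta\tau$ are eliminated. Substituting them at the outset changes nothing, because each occurs in only one equation of (2).

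## 5 Complexity Analysis

### 5.1 Validity of the Elimination

Each of $\hat W_k$, $\hat B_k$, $c_k$ and $h_k$ occurs in (6) twice, in transposed positions and with opposite signs. Hence $G$ is a diagonal matrix plus a skew-symmetric matrix, and for every $z$,
$$z^{\mathsf T}Gz=\sum_{k=0}^Kx_k^{\mathsf T}D_kx_k+\frac{\kappa}{\tau}(\Delta\tau)^2.\tag{7}$$

**Lemma 2.** *If $W_k^{(1)},\dots,W_k^{(m_0)}$ are linearly independent for each $k=0,\dots,K$, then the elimination meets no zero pivot.*

*Proof.* The product of the first $j$ pivots is the $j$th leading principal minor of $G$, so it suffices to show that these minors are nonzero. Suppose that $z\ne0$ vanishes after position $j$ and that the first $j$ entries of $Gz$ vanish. Then $z^{\mathsf T}Gz=0$, and (7) forces $\Delta\tau=0$ and $x_k=0$ for all $k$. The first nonzero block of $z$ is therefore some $\Delta y_k$.

Since $x_k$ precedes $\Delta y_k$, the equations paired with $x_k$ are among the first $j$. They reduce to $\hat W_k^{\mathsf T}\Delta y_k=0$; when $k=0$, this uses the vanishing of the earlier blocks $\Delta y_1,\dots,\Delta y_K$. Thus $\mathcal W_k^*\Delta y_k=0$, contrary to linear independence. □

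### 5.2 The Operation Count

**Theorem 1.** *Suppose that in (1) the matrices $W_k^{(1)},\dots,W_k^{(m_0)}\in\mathbb{R}^{n_0\vee n_0}$ are linearly independent for each $k=0,\dots,K$. For the HKM, KSH and NT directions, the method of §4 is well defined, and with it each iteration of Algorithm 1 takes*
$$O(Km_0n_0^4+n_0^6)$$
*arithmetic operations, counted as in §2.1 and §3. In particular, it takes $O(K(m_0^3+m_0^2n_0^4)+n_0^6)$ operations, as stated in [7, Theorem 1].*

*Proof.* The method is well defined by Lemma 2. Linear independence also gives $m_0\le\bar n$.

Call two scalar unknowns *coupled* if either occurs in the equation paired with the other. Table 1 assigns a list to each unknown. Since the $D_k$ are diagonal, (6) shows that every later unknown coupled to a given one is on its list.

**Table 1: Cost of the elimination**

| Unknown eliminated | Number of such unknowns | List | Cost of each |
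|---|---|---|---|
| entry of $x_k$, $k\ge1$ | $K\bar n$ | $\Delta y_k,\ \Delta\tau$ | $O(m_0^2)$ |
| entry of $\Delta y_k$, $k\ge1$ | $Km_0$ | $\Delta y_k,\ x_0,\ \Delta\tau$ | $O(\bar n^2)$ |
| entry of $x_0$, $\Delta y_0$ or $\Delta\tau$ | $\bar n+m_0+1$ | $x_0,\ \Delta y_0,\ \Delta\tau$ | $O(\bar n^2)$ |

This property persists throughout the elimination. Indeed, eliminating an unknown changes only coefficients whose row and column both belong to its list. Of any two unknowns on one list, the later is already on the list of the earlier.

An unknown with a list of length $\ell$ therefore costs $O(\ell^2)$ operations, including the update of the right-hand side and its back substitution. This gives the last column of the table. Summing, we solve (6) in
$$O(K\bar nm_0^2+Km_0\bar n^2+\bar n^3)=O(Km_0n_0^4+n_0^6)$$
operations.

The rest of the iteration consists of $O(Km_0)$ operations on matrices of order $n_0$, each costing $O(n_0^3)$. This covers the residuals, Lemma 1, the formation of (6), the recovery of the direction and the update. It also covers the step length: $X_k+\theta\Delta X_k\succ0$ exactly when $1+\theta\lambda>0$ for the least eigenvalue $\lambda$ of $X_k^{-1/2}\Delta X_kX_k^{-1/2}$, and likewise for $S_k$, $\tau$ and $\kappa$. This completes the proof. □

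The factor $m_0$ is saved in forming the first-stage block $D_0+\sum_{k=1}^K\hat B_k^{\mathsf T}M_k^{-1}\hat B_k$, where $M_k:=\hat W_kD_k^{-1}\hat W_k^{\mathsf T}$. Gaussian elimination builds it from $m_0$ rank-one terms per scenario, whereas [7, (36)] inverts $M_k$ and uses one rank-one term for each of the $m_0^2$ entries of the inverse. Following that prescription adds $O(K(m_0^3+m_0^2n_0^4))$ operations. Carrying $\Delta\tau$ as a parameter through the back substitution, as [7] does, amounts to back substituting twice. With both of these details retained, the count is exactly the bound of [7].

## 6 Concluding Remarks

We have derived the per-iteration bound of [7], in a sharper form, from the identity (7) and the sparsity pattern of (6). The three search directions enter only through Lemma 1 and need no separate cost estimates. The first two rows of Table 1 describe work that is independent across scenarios, apart from summing the contributions to the first-stage equations, so the parallelism of the method is retained. Like the theorem of [7], our result is an operation count for one iteration, and it makes no claim about rounding errors or the number of iterations.
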